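\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stable Recovery of Typical Time-Limited Signals from\\ Third-Order Cumulants at Near-Square-Root Lags}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The classical formula that recovers a signal of duration $S$ from its third-order cumulant uses the largest lag, $S-1$, and is sensitive to noise. We prove that lags up to $L=\sqrt S\,\mathrm{polylog}\,S$ suffice for exact and stable recovery. The result holds for large $S$ and for all real signals outside a set of standard Gaussian measure $1/S$. No signal sample needs to be known in advance. An arbitrary perturbation $E$ of the data, of norm up to $L^{3/2}/\mathrm{polylog}\,S$, causes an error $O(\|E\|/L)$ up to a shift. Independent Gaussian noise of level $\sigma\le L/\mathrm{polylog}\,S$ causes an error $O(\sigma\sqrt S/L)$ with high probability. This last rate is optimal up to a constant. The lag range and the admissible norm of $E$ are optimal up to logarithms. The reconstruction finds one window of the signal, continues it to both ends, and refines the result by linearly convergent gradient iterations. It uses exhaustive searches in dimension $O(L)$ and is not a polynomial-time method.
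\end{abstract}

\section{Introduction}

Third-order statistics keep the Fourier phase that the power spectrum discards, and an unknown delay does not change them. They are therefore used to identify nonminimum-phase systems \cite{mendel}, to estimate a signal from randomly shifted copies \cite{mra}, and to reconstruct pulses that are too weak to be located \cite{mtd}. The cumulant at lags up to $L$ can be estimated from records of $L+1$ consecutive samples. The largest lag thus sets the length of coherent observation that an instrument must provide. We ask how small it can be when the signal has duration $S$.

Classical methods use lags comparable to $S$. Giannakis' formula \cite{giannakis} reads the signal from the cumulant slice at lag $S-1$. That slice is proportional to the product of the two end samples, which makes the formula unstable \cite[Sec.~4]{mtd}. The recent error bounds for band-limited signals \cite{dou} and compactly supported functions \cite{little} also use correlations across the whole signal.

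Several works reduce the amount of data. Pinilla, Mishra and Sadler \cite{pinilla}, whose paper is our starting point, state that $3S$ cumulant samples determine almost every time-limited signal. They propose a continuation step followed by gradient iterations, which they evaluate numerically. Bendory, Edidin and Kreymer \cite{bek} prove generic uniqueness from one more generic linear measurement of the bispectrum than there are unknowns, but each measurement mixes all lags. Closest to our question, Zehni, Do and Zhao \cite{zehni} recover a periodic signal from the moments of short segments. For uniformly placed segments, their count of equations suggests a length near $\sqrt{2S}$, and their evidence is numerical. None of these three papers bounds the effect of noise.

The problem is also one of tensor decomposition. The cumulant at lags up to $L$ is the sum of the tensor cubes of about $S$ overlapping windows of length $L+1$. The robust form of Kruskal's theorem \cite{bcv} covers $O(L)$ components. Sum-of-squares methods \cite{gema,mss} reach about $L^{3/2}$ independent random components. Even if the windows were independent, this would require $L\approx S^{2/3}$.

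In this paper, we reach the counting limit $L\approx\sqrt S$, up to logarithms, for typical real Gaussian signals. The noise amplification is optimal up to an absolute constant. To our knowledge, no stability guarantee was previously available for $L=o(S)$. The main difficulty is that, near the initial estimate, the nonlinear part of the residual can be much larger than its linear part. We show that a suitably clipped nonlinear part is almost orthogonal to the linear part (Proposition~\ref{prop:key}).

Throughout, signals are real sequences on $\Z$, and finite vectors are extended by zeros. We write $\|\cdot\|$ for Euclidean and operator norms, $\tilde u(\omega)=\sum_n u_ne^{-in\omega}$ for the Fourier transform, and $\Proj$ for Euclidean projection. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. We put $d=L+1$ and $\ell=\log S$, and we assume that $S$ exceeds a sufficiently large absolute constant.

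\section{Problem Formulation}

\begin{definition}[Short-lag cumulant]
For a signal $x\in\R^S$ supported on $[0,S-1]$, let
\[
C(x)[a,b]=\sum_n x_n\,x_{n+a}\,x_{n+b},\qquad 0<a<b\le L.
\]
This array has $M=L(L-1)/2$ entries. Lags with a repeated index, which are biased by white observation noise, are not used.
\end{definition}

\begin{definition}[Distance up to a shift]
$\dist(z,x)=\inf_{k\in\Z}\|z_{\cdot+k}-x\|$.
\end{definition}

We observe
\begin{equation}\label{eq:model}
Y=C(x)+E+\sigma\Gamma,
\end{equation}
where $\Gamma\in\R^M$ is a standard Gaussian array. The perturbation $E$ is arbitrary and may depend on $x$ and $\Gamma$.

\begin{theorem}\label{thm:main}
There are absolute constants $c_1\in(0,1)$, $c_2$ and $S_0$ with the following property. Let $S\ge S_0$ and
\[
\sqrt S\,\log^{52}S\le L\le S/4 .
\]
Then there is a set $\mathcal G\subset\R^S$, of standard Gaussian measure at least $1-1/S$, such that the following holds for every $x\in\mathcal G$ and $0\le\sigma\le L/\log^{17}S$. With probability at least $1-1/S$ over $\Gamma$, for all $E$ with $\|E\|\le L^{3/2}/\log^{17}S$, the outputs $x^{(t)}$ of Algorithm~\ref{alg:main} satisfy
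\begin{equation}\label{eq:main}
\dist(x^{(t)},x)\le(1-c_1)^t\sqrt S+c_2\,\frac{\|E\|+\sigma\sqrt S}{L},\qquad t\ge0 .
\end{equation}
In particular, without noise, every $x\in\mathcal G$ is recovered up to a shift as $t\to\infty$.
\end{theorem}

The proof is in Section~\ref{sec:analysis}. The typical sizes of $\|x\|$ and $\|C(x)\|$ are $\sqrt S$ and $L\sqrt S$. Hence \eqref{eq:main} says that the relative condition number is bounded by an absolute constant. A single entry of $C(x)$ has typical size $\sqrt S$, so the Gaussian noise may be larger than the entries themselves. The exponents of the logarithms have not been optimized.

\begin{corollary}
For $S$, $L$ and $\mathcal G$ as in Theorem~\ref{thm:main}, all $x,x'\in\mathcal G$ satisfy
\[
\|C(x)-C(x')\|\gtrsim L\,\min\bigl\{\dist(x,x'),\ \sqrt L/\log^{17}S\bigr\}.
\]
\end{corollary}
\begin{proof}
We may assume that $\|C(x)-C(x')\|\le L^{3/2}/\log^{17}S$. Run the algorithm on $Y=C(x')$. Apply \eqref{eq:main} to both $x$ and $x'$, and let $t\to\infty$.
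\end{proof}

The next result shows that the lag range, the error and the size of $E$ cannot be substantially improved by any method.

\begin{proposition}\label{prop:lower}
\begin{enumerate}
\item[(i)] If $M<S$, then $C$ is not injective up to shifts on any set of positive measure.
\item[(ii)] Let $x$ be standard Gaussian, $E=0$ and $0<\sigma\le L$. Every estimator $\hat x(Y)$ has $\dist(\hat x,x)\ge c\sigma\sqrt S/L$ with probability at least $1/2$, where $c>0$ is absolute.
\item[(iii)] Let $\sigma=0$. No estimator has error below $0.4\sqrt S$ for all $\|E\|\le10L^{3/2}$ and all $x$ in a set of Gaussian measure at least $2/3$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Two signals with nonzero end samples are shifts of each other only if they are equal. Off a null set, $C$ has constant rank less than $S$, so it is a projection in suitable local coordinates. A measurable set meeting each fiber at most once is null by Fubini's theorem.

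(ii) Put $s=\sigma/L$ and write $x=\sqrt{1-s^2}\,y+sg$, with $y,g$ independent and standard Gaussian. Each entry of $C(x)$ is a sum of at most $S$ distinct multilinear monomials. The mutual information therefore satisfies
\[
I(g;y,Y)\le\frac{\E\|C(x)-\E[C(x)\mid y]\|^2}{2\sigma^2}\le\frac{3s^2MS}{2\sigma^2}\le S .
\]
Let $r=cs\sqrt S$. For fixed $\hat x$, the set $\{x:\dist(\hat x,x)<r\}$ is covered by $S$ balls of radius $3r$. Indeed, either at most $S$ shifts occur, or two of them select disjoint parts of $\hat x$, in which case $\|\hat x\|\le2r$. If $g$ were independent of $(y,Y)$, the event $\dist(\hat x,x)<r$ would thus have probability at most $p=S(3c\sqrt e)^S$. By Fano's inequality, its true probability is at most $(S+\log2)/\log(1/p)$. This is below $1/2$ for small $c$.

(iii) Let $x$ be standard Gaussian and obtain $x'$ by exchanging its two halves. Then $x'$ is also standard Gaussian. Only triples that cross a junction change, so $\E\|C(x)-C(x')\|^2\le4LM\le2L^3$. Hence $\|C(x)-C(x')\|\le10L^{3/2}$ with probability at least $0.98$.

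The inner product of $x$ with a shift of $x'$ is a quadratic form of operator norm at most $1$ and trace at most $\lceil S/2\rceil$. The Hanson--Wright inequality and a union bound over shifts give $\dist(x,x')^2\ge0.9S$ with probability $1-o(1)$. With positive probability, both events hold and both signals lie in the given set. No estimate computed from $Y=C(x')$ is then within $0.4\sqrt S$ of both.
\end{proof}

\section{Reconstruction Algorithm}

From now on we divide $x$ by $\sqrt d$, and we divide $Y$, $E$ and $\sigma$ by $d^{3/2}$, keeping the same symbols. The samples of a random signal are then independent $N(0,1/d)$, and
\begin{equation}\label{eq:noise}
\|E\|\le\ell^{-17},\qquad \sigma\le\ell^{-17}/\sqrt d .
\end{equation}
We fix the parameters
\[
\eps=\ell^{-15},\qquad \delta=\ell^{-7},\qquad \kappa=\ell\sqrt{S/d}.
\]

Let $C(u,v,w)$ be the symmetric trilinear map with $C(u,u,u)=C(u)$. An array $\Lambda\in\R^M$ defines the shift-invariant form $\Lambda(u,v,w)=\ip{\Lambda}{C(u,v,w)}$.

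\begin{definition}[Local and injective norms]
Let $\|u\|_\loc$ be the largest Euclidean norm of $u$ on $d$ consecutive samples. Let $\|\Lambda\|_\vee$ be the maximum of $|\Lambda(u,v,w)|$ over unit vectors supported on a common interval of $3d$ samples. Let $\|\cdot\|_\wedge$ be the norm on $\R^M$ dual to $\|\cdot\|_\vee$.
\end{definition}

We will repeatedly use the inequalities
\begin{align}
|\Lambda(u,v,w)|&\le3\|\Lambda\|_\vee\|u\|_\loc\|v\|\|w\|,\label{eq:loc}\\
\|C(u,v,w)\|&\le\|\tilde u\|_\infty\|v\|\|w\|,\label{eq:flat}\\
\|\Lambda\|_\vee\le\sqrt{3d}\,\|\Lambda\|,&\qquad\|\Lambda\|\le\sqrt{3d}\,\|\Lambda\|_\wedge.\label{eq:compare}
\end{align}
For \eqref{eq:loc}, cut $u$ into blocks of length $d$. Each block interacts with $v$ and $w$ only on that block and its two neighbors, and Cauchy--Schwarz bounds the sum over blocks. For \eqref{eq:flat}, note that $C(u,v,w)$ is an average of six arrays. Each is a reindexed part of $(a,b)\mapsto\sum_nv_nw_{n+a}u_{n+b}$, which for fixed $a$ is a correlation with $u$. The first bound in \eqref{eq:compare} follows from \eqref{eq:flat}, and the second follows by duality.

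The initialization works with $T(u,v,w)=6Y(u,v,w)$ on the convex set
\[
\K=\{u\in\R^d:\ \|u\|\le1,\ \|\tilde u\|_\infty\le\ell\}.
\]
Fix an $\eps$-net $\K_0\subset\K$ with at most $(3/\eps)^d$ points, and let $Uu=(u_1,\dots,u_L,0)$. We will see that a maximizer of $T(u,u,u)$ is close to some window of $x$. The algorithm moves this window one sample at a time and corrects it by a tensor power step. Ties are broken by any fixed rule.

\begin{algorithm}[H]
\caption{Initialization by window continuation}\label{alg:init}
\begin{algorithmic}[1]
\State $u^{(0)}\gets\argmax_{u\in\K_0}T(u,u,u)$.
\State For $k=0,1,\dots$, set $u^{(k+1)}\gets\argmax_{v\in\K}T(Uu^{(k)},Uu^{(k)},v)$. Stop at the first vector $u$ with $T(u,u,u)<1/2$, and discard it.
\State Compute $u^{(-1)},u^{(-2)},\dots$ in the same way, with $U^{\top}$ in place of $U$.
\State Let $k_-,\dots,k_+$ be the retained indices and $I=[k_-,k_++L]$. Regard $T(u^{(k)},u^{(k)},u^{(k)})^{1/3}u^{(k)}$ as an estimate on $[k,k+L]$.
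\State Form $x^{\rm in}$ on $I$ from the estimates with $k=k_-,k_-+d,\dots$, taking any remaining samples from the estimate with $k=k_+$.
\State \textbf{return} $x^{\rm in}$ and $I$.
\end{algorithmic}
\end{algorithm}

The refinement is projected gradient descent on the Huber-type loss
\[
z\mapsto\min_N\ \tfrac12\|C(z)-Y-N\|^2+\lambda_0\|N\|_\wedge .
\]
It differs from least squares only in that the residual is clipped in the injective norm. The threshold $\lambda_0$ and step size $\mu$ are small absolute constants, fixed in Section~\ref{sec:final}.

\begin{algorithm}[H]
\caption{Signal recovery from the short-lag cumulant}\label{alg:main}
\begin{algorithmic}[1]
\State Obtain $x^{\rm in}$ and $I$ from Algorithm~\ref{alg:init}.
\State $\mathcal D\gets\{z\in\R^I:\ \|z-x^{\rm in}\|_\loc\le\delta/2,\ \|\tilde z\|_\infty\le\kappa\}$.
\State $\mathcal B\gets\{\Lambda:\|\Lambda\|_\vee\le\lambda_0\}$ and $z^{(0)}\gets\Proj_{\mathcal D}(x^{\rm in})$.
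\For{$t=0,1,\dots$}
\State \textbf{output} $x^{(t)}=\sqrt d\,z^{(t)}$, the estimate in the original units.
\State $G\gets\Proj_{\mathcal B}\bigl(C(z^{(t)})-Y\bigr)$.
\State Define $g\in\R^I$ by $\ip gv=3G(z^{(t)},z^{(t)},v)$ for $v\in\R^I$.
\State $z^{(t+1)}\gets\Proj_{\mathcal D}(z^{(t)}-\mu g)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The two-stage plan follows \cite{pinilla}, where the continuation runs along frequencies. Continuation of windows is akin to sequence recall in higher-order associative memories \cite{hopfield}. Clipping has a role similar to truncation in phase retrieval \cite{twf}.

\section{Performance Analysis}\label{sec:analysis}

We use the following known facts, in which $g$ and $g'$ are independent standard Gaussian vectors.
\begin{enumerate}
\item[(F1)] \emph{Concentration} \cite{lt}. If $f$ is $K$-Lipschitz, then $\Pr(|f(g)-\E f(g)|>t)\le2e^{-t^2/(2K^2)}$. If a set has Gaussian measure at least $1/2$, then $g$ is farther than $t$ from it with probability at most $e^{-t^2/2}$.
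\item[(F2)] \emph{Dual Sudakov inequality} \cite{ptj,lt}. For any norm $\|\cdot\|_\circ$, every subset of the centered Euclidean ball of radius $H$ contains a $\lambda$-net of itself in that norm, of log-cardinality $\lesssim(H\,\E\|g\|_\circ/\lambda)^2$.
\item[(F3)] \emph{Matrix Gaussian series} \cite[Ch.~4]{tropp}. For matrices $A_i$ with at most $n$ rows and columns, and $p\ge1$,
\[
\Bigl(\E\bigl\|\textstyle\sum_ig_iA_i\bigr\|^p\Bigr)^{1/p}\lesssim\sqrt{p+\log n}\,\max\Bigl\{\bigl\|\textstyle\sum_iA_iA_i^\top\bigr\|,\bigl\|\textstyle\sum_iA_i^\top A_i\bigr\|\Bigr\}^{1/2}.
\]
\item[(F4)] \emph{Maurey--Pisier inequality} \cite{pisier}. For a matrix-valued polynomial $F$ and $p\ge1$, we have $\E\|F(g)-\E F(g)\|^p\le(\pi/2)^p\,\E\|\sum_ig_i'\partial_iF(g)\|^p$.
\item[(F5)] \emph{Restricted isometry} \cite[Thm.~1.1 and its subgaussian form in Sec.~4]{kmr}. Let $A$ consist of $d$ fixed rows of an $n\times n$ circulant matrix generated by independent $N(0,1/d)$ variables. Let $\eta\in(0,1)$, and suppose that $d$ exceeds a suitable absolute constant times $\eta^{-2}m\log^2m\log^2n$. With probability at least $1-n^{-\log n\log^2m}$, all principal submatrices of $A^\top A-\mathrm{Id}$ of order at most $m$ have norm at most $\eta$.
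\end{enumerate}
Below, \emph{with high probability} means with probability $1-O(S^{-2})$. The set $\mathcal G$ is the intersection of the events in Lemmas~\ref{lem:basic}, \ref{lem:land} and \ref{lem:jac} and Proposition~\ref{prop:key}. These events depend only on $x$.

\subsection{Typical signals and noise}

For $-L\le s\le S-1$, let $X_s=(x_s,\dots,x_{s+L})$ and $\bar X_s=X_s/\|X_s\|$. Let $\rho_s=\E\|X_s\|^2$, the fraction of this window that lies in $[0,S-1]$. Put
\[
\tau^2=\frac{\eps}{\ell^2\sqrt S},\qquad m=\lceil8/\tau^2\rceil .
\]

\begin{lemma}\label{lem:basic}
With high probability:
\begin{enumerate}
\item[(a)] $\max_n|x_n|\le\ell/\sqrt d$, $\|\tilde x\|_\infty\le\kappa$, and $\|\tilde X_s\|_\infty\le\ell/2$ for all $s$;
\item[(b)] $|\sum_nx_n^2x_{n+b}|\le\ell^2\sqrt S\,d^{-3/2}$ for all $|b|\le L$;
\item[(c)] $\|(\ip{X_s}{X_t})_{s,t\in A}-\mathrm{diag}(\rho_s)_{s\in A}\|\le\eps$ whenever $|A|\le m$. In particular, $\|x\|_\loc\le2$.
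\end{enumerate}
\end{lemma}
\begin{proof}
A trigonometric polynomial of degree less than $S$ is bounded by twice its maximum modulus on $20S$ equally spaced points. Gaussian tails and a union bound then give (a). Each sum in (b) is a centered cubic Gaussian polynomial of variance $O(S/d^3)$. By hypercontractivity, it violates the bound with probability at most $e^{-c\ell^{4/3}}$ for an absolute $c>0$.

For (c), extend $x$ to a period of length $2S$ by fresh $N(0,1/d)$ samples. Up to their order, the periodic windows are the columns of a matrix as in (F5). Let $\beta$ be its restricted isometry constant of order $m$. Since $\eps^{-2}m\ell^4\lesssim\sqrt S\,\ell^{51}$, we have $\Pr(\beta>\eps/2)\le S^{-\ell}$. The Frobenius norm gives $\E\beta^2\lesssim S^2$.

The matrix in (c) is the conditional expectation, given $x$, of the corresponding periodic Gram matrix minus the identity. Its norm is therefore at most $\eps/2+\E[\beta\mathbf 1_{\beta>\eps/2}\mid x]$, for every $A$. The Cauchy--Schwarz and Markov inequalities show that the last term is at most $\eps/2$ with high probability.
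\end{proof}

\begin{lemma}\label{lem:width}
$\E\|\Gamma\|_\vee\lesssim\sqrt d\,\ell^2$, and $\|\Gamma\|_\vee\lesssim\sqrt d\,\ell^2$ with high probability.
\end{lemma}
\begin{proof}
It suffices to bound the supremum of $\sum_{a,b}\Gamma[a,b]\sum_nu_nv_{n+a}w_{n+b}$. We work in $\Z_q$ with $q=4d$, where no wrap-around occurs. By Jensen's inequality, extending $\Gamma$ to $\Z_q^2$ by independent Gaussians can only increase the expected supremum. After unitary Fourier transforms, the sum becomes
\[
\sqrt q\,\sum_{k,l}\gamma_{kl}\,u'_{-k-l}\,v'_k\,w'_l,
\]
where $u',v',w'$ are complex unit vectors and $\gamma$ is a unitary image of $\Gamma$.

Call a vector \emph{simple} if it equals $\pm|A|^{-1/2}$ at each point of a set $A$ and vanishes elsewhere. A real unit vector with sorted magnitudes $u_j^*$ is a combination of simple vectors of total weight $\sum_ju_j^*(\sqrt j-\sqrt{j-1})\lesssim\sqrt\ell$. After splitting into real and imaginary parts, we may thus take $u',v',w'$ simple, at the cost of a factor $O(\ell^{3/2})$.

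There are at most $(2q+1)^{3j}$ simple triples whose largest support has size $j$. Any two of the indices $-k-l,k,l$ determine the third. For such a triple, the coefficients of $\gamma$ therefore have squared norm at most $1/j$, and the sum over $k,l$ exceeds $t$ in modulus with probability at most $4e^{-jt^2/4}$. A union bound shows that its expected maximum is $O(\sqrt\ell)$. This proves the first claim. The second follows from (F1) and \eqref{eq:compare}.
\end{proof}

Put $Z=\sigma\Gamma$. By \eqref{eq:noise} and Lemma~\ref{lem:width}, with high probability
\begin{equation}\label{eq:Z}
\|Z\|_\vee\lesssim\eps .
\end{equation}

\subsection{The initialization}

On a given test vector, only a few windows contribute appreciably to $T$.

\begin{lemma}\label{lem:land}
With high probability, $x$ has the following property whenever \eqref{eq:noise} and \eqref{eq:Z} hold. For all $u,v\in2\K$ and every index $s$, there is a set $A\ni s$ with $|A|\le m$ such that
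\begin{equation}\label{eq:land}
\Bigl|T(u,u,v)-\sum_{t\in A}\ip{X_t}u^2\ip{X_t}v\Bigr|\lesssim\eps .
\end{equation}
\end{lemma}
\begin{proof}
\textbf{Step 1: Reduction to the windows.} Let $w\in\K$. In the expansion of $\sum_t\ip{X_t}w^3$, the terms with three distinct indices add up to $6\ip{C(x)}{C(w)}$. By Lemma~\ref{lem:basic}(b), the other terms contribute at most
\[
3\ell^2\sqrt S\,d^{-3/2}\sum_{b,i}w_i^2|w_{i+b}|\le3\ell^2\sqrt S/d\le\eps .
\]
By \eqref{eq:noise}, \eqref{eq:flat} and \eqref{eq:Z}, the noise contributes $O(\eps)$ to $T(w,w,w)$. Hence
\[
T(w,w,w)=\sum_t\ip{X_t}w^3+O(\eps).
\]

\textbf{Step 2: Small correlations cancel.} Let $\varphi(r)=r\min(r^2,\tau^2)$, which is odd and $3\tau^2$-Lipschitz. The function $F_w(x)=\sum_t\varphi(\ip{X_t}w)$ has mean zero. The map $x\mapsto(\ip{X_t}w)_t$ has norm at most $\ell$, and there are at most $2S$ windows. As a function of the standard Gaussian vector $\sqrt d\,x$, the Lipschitz constant of $F_w$ is thus at most
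\[
3\tau^2\ell\sqrt{2S/d}=3\sqrt2\,\eps/(\ell\sqrt d).
\]
By (F1), $\Pr(|F_w|>\eps)\le2e^{-\ell^2d/36}$. Take a union bound over an $S^{-2}$-net of $\K$ with $e^{O(d\ell)}$ points. When $\|x\|_\loc\le2$, the map $w\mapsto F_w$ is $S$-Lipschitz. Therefore $\sup_{w\in\K}|F_w|\le2\eps$ with high probability.

\textbf{Step 3: Large correlations are few.} Lemma~\ref{lem:basic}(c) gives
\begin{equation}\label{eq:bessel}
\sum_{t\in A}\ip{X_t}w^2\le(1+\eps)\|w\|^2\qquad(|A|\le m,\ w\in\R^d).
\end{equation}
For $w\in\K$, the set $A_w=\{t:|\ip{X_t}w|>\tau\}$ therefore has at most $2/\tau^2$ elements. We have $\varphi(r)=r^3$ for $|r|\le\tau$, and $|\varphi(r)|\le\tau r^2$ for all $r$. Since $\tau\le\eps$, Steps 1 and 2 give
\[
T(w,w,w)=\sum_{t\in A}\ip{X_t}w^3+O(\eps)\qquad(A\supset A_w,\ |A|\le m).
\]
Let $A$ consist of $s$ and the sets $A_w$ for $w=(u+v)/4$, $(u-v)/4$ and $v/2$. The polarization identity $6a^2b=(a+b)^3-(a-b)^3-2b^3$ now yields \eqref{eq:land}.
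\end{proof}

Let $I^*=[-d/2,S-1+d/2]\cap\Z$.

\begin{proposition}\label{prop:init}
Assume \eqref{eq:noise}, \eqref{eq:Z} and the events of Lemmas~\ref{lem:basic} and \ref{lem:land}. After a shift, the output of Algorithm~\ref{alg:init} satisfies $[0,S-1]\subset I\subset I^*$ and $\|x^{\rm in}-x\|_\loc\le\delta/2$.
\end{proposition}
\begin{proof}
Suppose that $\rho_s\ge1/2$, so that $\bar X_s\in\K$. Let $u,v\in2\K$ with $\|u-\bar X_s\|\le\eta\le1/2$, and take $A$ from Lemma~\ref{lem:land}. Lemma~\ref{lem:basic}(c) and \eqref{eq:bessel} give $\sum_{t\in A\setminus\{s\}}\ip{X_t}u^2\lesssim\eps^2+\eta^2$. Thus
\begin{equation}\label{eq:one}
T(u,u,v)=\ip{X_s}u^2\ip{X_s}v+O(\eps+\eta^2\|v\|).
\end{equation}

\textbf{Step 1: The first window.} Some point of $\K_0$ is within $\eps$ of $\bar X_0$. By \eqref{eq:one}, the maximum in Line 1 is at least $1-O(\eps)$. By \eqref{eq:land} and \eqref{eq:bessel}, there is then an index $s_0$ with $\ip{X_{s_0}}{u^{(0)}}\ge1-O(\eps)$. It follows that $\rho_{s_0}\ge1-O(\eps)$ and $\|u^{(0)}-\bar X_{s_0}\|\lesssim\sqrt\eps$.

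\textbf{Step 2: Errors do not accumulate.} With $u$ and $s$ as in \eqref{eq:one}, let $v$ maximize $T(u,u,\cdot)$ over $\K$, and put $e=v-\bar X_s\in2\K$. Then $T(u,u,e)\ge0$. Since $\|v\|\le1$, we also have $\ip{\bar X_s}e\le-\|e\|^2/2$. Hence \eqref{eq:one} gives $\|e\|^2\lesssim\eps+\eta^2\|e\|$, that is,
\begin{equation}\label{eq:power}
\|v-\bar X_s\|\lesssim\sqrt\eps+\eta^2 .
\end{equation}
Both $U$ and $U^\top$ are contractions that map $\K$ into $2\K$. By Lemma~\ref{lem:basic}(a), they map $\bar X_s$ to within $O(\ell/\sqrt d)\le\eps$ of $\bar X_{s+1}$ and $\bar X_{s-1}$, respectively. An error $O(\sqrt\eps)$ at one step thus contributes only $\eta^2=O(\eps)$ to \eqref{eq:power} at the next. By induction,
\[
\|u^{(k)}-\bar X_{s_0+k}\|\lesssim\sqrt\eps
\]
with a constant independent of $k$, as long as $\rho_{s_0+k}\ge1/2$.

\textbf{Step 3: The ends.} For these $k$, \eqref{eq:one} gives
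\[
T(u^{(k)},u^{(k)},u^{(k)})=\|X_{s_0+k}\|^3+O(\sqrt\eps)=\rho_{s_0+k}^{3/2}+O(\sqrt\eps).
\]
A window is therefore retained if $\rho\ge0.7$ and discarded if $1/2\le\rho\le0.6$. The sequence $\rho_s$ is unimodal and changes by at most $1/d$ per step. So all windows with $\rho\ge0.7$ are retained, and none with $\rho\le0.6$ is. After a shift by $s_0$, this gives $[0,S-1]\subset I\subset I^*$.

Each estimate in Line 4 is within $O(\sqrt\eps)$ of its window. An interval of length $d$ meets at most three of the pieces used in Line 5. Hence $\|x^{\rm in}-x\|_\loc=O(\sqrt\eps)\le\delta/2$.
\end{proof}

\subsection{The linear term}

For $h$ supported on $I^*$, let $Jh=3C(x,x,h)$ be the derivative of $C$ at $x$ in the direction $h$.

\begin{lemma}\label{lem:jac}
There is an absolute $c_0\in(0,1)$ such that, with high probability, $c_0\|h\|^2\le\|Jh\|^2\lesssim\|h\|^2$ for all $h\in\R^{I^*}$.
\end{lemma}
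\begin{proof}
Call $\Delta=\{n,n+a,n+b\}$, with $0<a<b\le L$, a triple of shape $(a,b)$. Put $D_\Delta=\sum_{i\in\Delta}h_i\prod_{j\in\Delta\setminus\{i\}}x_j$. Then $(Jh)[a,b]$ is the sum of $D_\Delta$ over the triples of that shape. Consequently
\[
\|Jh\|^2=\sum_\Delta D_\Delta^2+h^\top Wh,
\]
where $W[i,i']$ is the sum of $\prod_{j\in\Delta\setminus\{i\}}x_j\prod_{j\in\Delta'\setminus\{i'\}}x_j$ over pairs of distinct triples $\Delta\ni i$ and $\Delta'\ni i'$ of equal shape.

\textbf{Step 1: Equal triples.} Assume the event of Lemma~\ref{lem:basic}. Cauchy--Schwarz and $\|x\|_\loc\le2$ give $\sum_\Delta D_\Delta^2\lesssim\|h\|^2$. Let $h_{(s)}$ be the restriction of $h$ to $[s,s+L]$. Expanding the squares gives
\[
\sum_{\Delta\subset[s,s+L]}D_\Delta^2=\tfrac12\|X_s\|^4\|h_{(s)}\|^2+\|X_s\|^2\ip{X_s}{h_{(s)}}^2+O\bigl(\max_nx_n^2\,\|h_{(s)}\|^2\bigr).
\]
A triple lies in at most $d$ windows. Every point of $I^*$ lies in at least $d/5$ windows with $\rho_s\ge1/4$. Summing over $s$ and dividing by $d$ yields $\sum_\Delta D_\Delta^2\gtrsim\|h\|^2$.

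\textbf{Step 2: Reduction of $W$ to counting.} We iterate the matrix Gaussian inequality, a known method for matrix chaos \cite{chaos}. The matrix $F=d^2W$ is a homogeneous quartic polynomial in $g=\sqrt d\,x$. Take $p=\lceil2\ell\rceil$. By (F4) and (F3), the $L^p$ norm of $\|F-\E F\|$ is at most $O(\sqrt\ell)$ times the larger $L^p$ norm of the block row and the block column formed from the matrices $\partial_iF$. Center these two matrices and repeat. After four rounds,
\[
(\E\|F\|^p)^{1/p}\lesssim\ell^2\max\|F'\| .
\]
Here $F'$ ranges over the flattenings of the arrays $\E\nabla^kF$, $0\le k\le4$. In a flattening, $i$ is a row index, $i'$ is a column index, and each differentiation index is assigned to one of the two sides. The arrays with odd $k$ vanish.

By the product rule, each $F'$ is a sum of $O(1)$ nonnegative matrices that count pairs $(\Delta,\Delta')$. In each of them, the indices are specified vertices of the two triples. The squared norm of such a matrix is at most its largest row sum times its largest column sum. We bound this product.

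\textbf{Step 3: Counting.} If $k=4$, all six vertices are indices, and there are three cases.
\begin{itemize}
\item Each side holds one whole triple. The product is $O(S^2)$.
\item One side holds a whole triple and a further vertex. This determines the pair, and the other side leaves $O(Sd^2)$ choices.
\item Both triples are split. Given either side, the shape then determines the pair. One side holds two vertices of $\Delta$, so the product is at most $d\cdot d^2$.
\end{itemize}
If $k=2$, the two undifferentiated factors must coincide. Put $(v_0,v_1,v_2)=(0,a,b)$, and suppose that vertex $\alpha$ of $\Delta$ equals vertex $\beta$ of $\Delta'$. Then $\Delta'=\Delta+v_\alpha-v_\beta$, where $\alpha\ne\beta$ because the triples are distinct. The difference between vertex $\gamma\ne\alpha$ of $\Delta$ and vertex $\gamma'\ne\beta$ of $\Delta'$ is $v_\gamma-v_{\gamma'}-v_\alpha+v_\beta$, a nonzero linear form in $(a,b)$. The same is true of two vertices of one triple. One side holds at least two of the four indices, so the product is again at most $d\cdot d^2$.

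If $k=0$, the triples share two points. This forces $b=2a$ and $\Delta'=\Delta\pm a$, and the product is $O(d^2)$.

Since $d\le S\le d^2$, all these products are $O(Sd^2)$. Markov's inequality gives $\|W\|\lesssim\ell^2\sqrt S/d=o(1)$ with high probability. Together with Step 1, this proves the lemma.
\end{proof}

\subsection{The nonlinear term}

The errors of our iterates will lie in
\[
\mathcal H=\{h\in\R^{I^*}:\ \|h\|_\loc\le\delta,\ \|\tilde h\|_\infty\le2\kappa\}.
\]
By \eqref{eq:loc}, the remainder $C(x+h)-C(x)-Jh$ has $\wedge$-norm $O(\|h\|^2)$. The next result shows that no array of that size can cancel $Jh$, even if both the array and $h$ depend on $x$. The chaining is in the spirit of \cite{rv}. For each link of the chain, we compare $x$ with a nearby signal that is typical for that link.

\begin{proposition}\label{prop:key}
With high probability, the following holds for all $0<H\le S$. If $h\in\mathcal H$ and $N\in\R^M$ satisfy $\|h\|\le H$, $\|N\|\le H$ and $\|N\|_\wedge\le H^2$, then
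\[
|\ip N{Jh}|\lesssim\ell^{-1/2}H^2 .
\]
\end{proposition}
\begin{proof}
We include the events of Lemmas~\ref{lem:basic} and \ref{lem:jac}. If $H\le1/d$, then \eqref{eq:compare} gives $|\ip N{Jh}|\lesssim\sqrt d\,H^3\le H^2/\sqrt d$. Otherwise we round $H$ up to a power of two. This leaves $O(\ell)$ values of $H$, and we fix one of them.

\textbf{Step 1: A deterministic chain.} Let $\mathcal N=\{N:\|N\|\le H,\ \|N\|_\wedge\le H^2\}$ and $\lambda^{(j)}=2^{-j}\sqrt{3d}\,H$. Let $j_*\lesssim\ell$ be the first $j\ge0$ with $\lambda^{(j)}\le1/\ell$. By (F2) and Lemma~\ref{lem:width}, there are $\lambda^{(j)}$-nets $\mathcal N_j\subset\mathcal N$ in the injective norm with
\[
\log|\mathcal N_j|\lesssim H^2d\,\ell^4/(\lambda^{(j)})^2 .
\]
By \eqref{eq:compare}, we may take $\mathcal N_0=\{0\}$. Given $N\in\mathcal N$, choose nearest points $N_j\in\mathcal N_j$ and write
\[
N=\sum_{j=1}^{j_*}(N_j-N_{j-1})+(N-N_{j_*}).
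\]
The last term satisfies $\|N-N_{j_*}\|^2\le\|N-N_{j_*}\|_\vee\|N-N_{j_*}\|_\wedge\le2H^2/\ell$. By Lemma~\ref{lem:jac}, it contributes $O(\ell^{-1/2}H^2)$.

With $\lambda=\lambda^{(j)}$, a link $\Lambda=N_j-N_{j-1}$ satisfies
\begin{equation}\label{eq:link}
\|\Lambda\|\le2H,\qquad\|\Lambda\|_\vee\le3\lambda,\qquad1/(2\ell)\le\lambda\le\sqrt d\,H .
\end{equation}
There are at most $\exp(O(H^2d\ell^4/\lambda^2))$ links at this scale. It remains to prove $|\Lambda(x,x,h)|\lesssim\ell^{-3/2}H^2$ for every link.

\textbf{Step 2: The heavy frequencies of a link.} Fix a link and write $\Lambda(u,v,w)=\sum_iu_i\,v^\top K_iw$. The symmetric matrices $K_i$ are translates of one another, have zero diagonal, and have squared Frobenius norm $\|\Lambda\|^2/6$. Thus $V=\sum_{i\in\Z}K_i^2$ is a positive semidefinite convolution operator. Its symbol is even and nonnegative, with mean $\|\Lambda\|^2/6\le H^2$.

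Put $\theta=\lambda\sqrt d/\ell^4$. Let $P$ be the projection onto the frequencies at which the symbol exceeds $\theta^2$, and let $Q=\mathrm{Id}-P$. These frequencies have normalized measure at most $H^2/\theta^2$. Hence
\begin{equation}\label{eq:heavy}
\|\tilde u\|_\infty\le2\kappa\quad\Longrightarrow\quad\|Pu\|\le\frac{2\kappa H}\theta=\frac{2H\ell^5\sqrt S}{\lambda d}.
\end{equation}

\textbf{Step 3: Signals that are typical for the link.} Let $y$ have the same distribution as $x$. Since the $K_i$ have zero diagonal,
\[
\E\|\Lambda(y,y,\cdot)\|^2=\sum_i\E(y^\top K_iy)^2\lesssim H^2S/d^2 .
\]
Also $\sum_i(QK_iQ)^2\preceq QVQ\preceq\theta^2\,\mathrm{Id}$. The operators $QK_iQ$ with $0\le i<S$ act on a common space of dimension at most $2S$. By (F3),
\[
\E\Bigl\|\sum_iy_iQK_iQ\Bigr\|\lesssim\theta\sqrt{\ell/d}=\lambda\ell^{-7/2}.
\]
By Markov's inequality and Lemma~\ref{lem:basic}, there is a closed set $\mathcal Y_\Lambda$ of probability at least $1/2$ on which
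\begin{equation}\label{eq:good}
\begin{gathered}
\|y\|_\loc\le2,\qquad\|\tilde y\|_\infty\le\kappa,\qquad\|\Lambda(y,y,\cdot)\|\lesssim H\sqrt S/d,\\
|\Lambda(y,Qu,Qv)|\lesssim\lambda\ell^{-7/2}\|u\|\|v\|\quad\text{for all }u,v .
\end{gathered}
\end{equation}

\textbf{Step 4: The signal is close to all these sets.} Put $r=c_3H\ell^2/\lambda$. By (F1), the Euclidean distance from $x$ to $\mathcal Y_\Lambda$ exceeds $r$ with probability at most $\exp(-c_3^2H^2d\ell^4/(2\lambda^2))$. By \eqref{eq:link}, $H^2d/\lambda^2\ge1$. For a large absolute $c_3$, we may therefore take a union bound over all links, scales and values of $H$. With high probability, every link has a decomposition
\[
x=y+e,\qquad y\in\mathcal Y_\Lambda,\qquad\|e\|\le r .
\]
Since $\|\tilde x\|_\infty$ and $\|\tilde y\|_\infty$ are at most $\kappa$, \eqref{eq:heavy} applies to $e$ as well as to $h$.

\textbf{Step 5: The contribution of a link.} We have
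\[
\Lambda(x,x,h)=\Lambda(y,y,h)+2\bigl[\Lambda(y,Qe,Qh)+\Lambda(y,Pe,h)+\Lambda(y,Qe,Ph)\bigr]+\Lambda(h,e,e).
\]
By \eqref{eq:loc} and \eqref{eq:link}--\eqref{eq:good},
\begin{align*}
|\Lambda(y,y,h)|&\lesssim H^2\sqrt S/d,\\
|\Lambda(y,Qe,Qh)|&\lesssim\lambda\ell^{-7/2}rH\lesssim H^2\ell^{-3/2},\\
|\Lambda(y,Pe,h)|&\lesssim\lambda\|Pe\|H\lesssim H^2\ell^5\sqrt S/d,\\
|\Lambda(y,Qe,Ph)|&\lesssim\lambda r\|Ph\|\lesssim H^2\ell^8\sqrt S/d,\\
|\Lambda(h,e,e)|&\lesssim\lambda\delta r^2\lesssim H^2\delta\ell^5=H^2\ell^{-2}.
\end{align*}
Since $d\ge\sqrt S\,\ell^{52}$, each term is $O(\ell^{-3/2}H^2)$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:final}

The set $\mathcal G$ has measure $1-O(S^{-2})\ge1-1/S$. Fix $x\in\mathcal G$. The operator $J$ has bounded norm and rank at most $2S$. With probability at least $1-1/S$ over $\Gamma$, we therefore have both \eqref{eq:Z} and $\|J^\top Z\|\lesssim\sigma\sqrt S$. The rest of the argument is deterministic. Set
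\[
\nu=\|E\|+\|J^\top Z\|,\qquad\lambda_0=c_0/90 .
\]

Shift the output of Algorithm~\ref{alg:init} as in Proposition~\ref{prop:init}. Then $x\in\mathcal D$. Let $z\in\mathcal D$ be the current iterate, and put $h=z-x$ and $H=\|h\|+\nu$. We have $h\in\mathcal H$, $\|h\|\le\sqrt{S/d}$ and $H\lesssim\sqrt S$.

\textbf{Step 1: The clipped residual.} Write $C(z)-Y=R-Z$, where
\[
R=Jh-E+N',\qquad N'=C(3x+h,h,h).
\]
By \eqref{eq:loc}, $\|N'\|_\wedge\le21H^2$. The array $G'=G+Z$ is the projection of $R$ onto $\mathcal B+Z$. By \eqref{eq:Z}, this convex set contains the centered injective ball of radius $\lambda_0/2$ and lies in the one of radius $2\lambda_0$.

The projection satisfies $\ip{R-G'}\Lambda\le\ip{R-G'}{G'}$ for every $\Lambda\in\mathcal B+Z$. Maximizing over the smaller ball gives
\[
\|G'\|^2+\frac{\lambda_0}2\|R-G'\|_\wedge\le\ip R{G'}\le\|Jh-E\|\,\|G'\|+42\lambda_0H^2 .
\]
Since $\|Jh-E\|\lesssim H$, we obtain $\|G'\|\lesssim H$ and $\|R-G'\|_\wedge\lesssim H^2$. With $N=N'-(R-G')$, it follows that
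\[
G'=Jh-E+N,\qquad\|N\|\lesssim H,\qquad\|N\|_\wedge\lesssim H^2 .
\]
Proposition~\ref{prop:key}, applied with a constant multiple of $H$, gives $|\ip N{Jh}|\lesssim\ell^{-1/2}H^2$.

\textbf{Step 2: The gradient.} For $v\in\R^I$,
\[
\ip gv=\ip{G'}{Jv}-\ip{J^\top Z}v+3G(2x+h,h,v).
\]
By \eqref{eq:loc}, the last term is at most $45\lambda_0\|h\|\|v\|=\frac{c_0}2\|h\|\|v\|$ in absolute value. Hence $\|g\|\lesssim H$. Taking $v=h$ and using Lemma~\ref{lem:jac} and Step 1, we get
\[
\ip gh\ge\frac{c_0}2\|h\|^2-O(\nu\|h\|)-O(\ell^{-1/2}H^2)\ge\frac{c_0}4\|h\|^2-O(\nu^2).
\]

\textbf{Step 3: Contraction.} Projection onto the convex set $\mathcal D$ does not increase the distance to $x\in\mathcal D$. For a small enough absolute $\mu$, the next error $h^+$ therefore satisfies
\[
\|h^+\|^2\le\|h\|^2-2\mu\ip gh+\mu^2\|g\|^2\le\Bigl(1-\frac{c_0\mu}4\Bigr)\|h\|^2+O(\mu\nu^2).
\]
Iterating, with $c_1=c_0\mu/8$, gives
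\[
\|z^{(t)}-x\|\le(1-c_1)^t\sqrt{S/d}+O(\|E\|+\sigma\sqrt S).
\]
Multiplying by $\sqrt d$ and restoring the original units of $E$ and $\sigma$ gives \eqref{eq:main}. \qed

\section{Summary}

For large $S$, a typical real Gaussian signal of duration $S$ can be reconstructed, up to a shift, from its third-order cumulant at lags up to $\sqrt S\,\mathrm{polylog}\,S$. This lag range is the shortest possible up to logarithms. Within the noise ranges of Theorem~\ref{thm:main}, the relative condition number is bounded and the error under Gaussian noise has the optimal order.

The result is asymptotic, and its logarithmic factors are too large for practical values of $S$. It does not cover complex signals, and it does not exclude an atypical signal having the same data as a typical one. The first line of Algorithm~\ref{alg:init} and the evaluation of the injective norm require searches in dimension $O(L)$. We do not know whether a polynomial-time method can reach the same lag range.

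\end{document}
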